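\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal A_k}

\title{Local minimality of Dirichlet graph partitions from descent alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osting, White and Oudet partition a graph by a rearrangement algorithm. Their main theorem says that it stops after finitely many steps at a local minimum of a relaxed Dirichlet energy. We give a short proof that uses no derivatives. The algorithm sends a whole neighborhood of its output to that output in one step, so the inequality that proves termination also proves strict local minimality. The same computation shows that every local minimizer is a partition. The original algorithm leaves ties unspecified. We show that the theorem needs a convention for them, and determine exactly which outputs are local minima without one.
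\end{abstract}

\section{Introduction}\label{sec:intro}

Let $G=(V,E)$ be a weighted graph whose vertices are to be divided into $k$ clusters. Osting, White and Oudet \cite{OWO} score a partition by adding the first Dirichlet eigenvalues of its parts. They relax this score to an energy $\Lambda_k^\alpha$ on fractional labelings, and minimize it by a \emph{rearrangement algorithm}: compute one ground state for each label, give each vertex the label whose ground state is largest there, and repeat. Their main result \cite[Thm.~3.5]{OWO} is that, for all $\alpha>0$ and all starting points, the process ends after finitely many steps at a local minimum of $\Lambda_k^\alpha$.

The argument in \cite{OWO} has two parts. A descent lemma gives termination. Local minimality is then treated separately, by differentiating the eigenvalues and checking the sign of the derivative along admissible perturbations.

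In this paper we show that the first part does the work of the second. Suppose that the algorithm stops at a partition $\chi$, and that at each vertex one ground state is strictly largest. By continuity, a run started at any point $\phi$ near $\chi$ arrives at $\chi$ in one step. Steps lower the energy, so
\[
\Lambda_k^\alpha(\chi)<\Lambda_k^\alpha(\phi)
\qquad\text{for all $\phi\neq\chi$ near $\chi$.}
\]
This is the desired conclusion, with a strict inequality.

One point in the original statement needs care. It does not say which label to take when several ground states tie for the maximum. Under either of the usual choices, taking the smallest label or keeping the current one, the theorem is false (\S\ref{sec:ex}). The derivative test misses this because a nonnegative derivative does not imply a local minimum. We therefore specify the choice: in essence, the algorithm may not stop while a tie remains. Every step is still one that \cite{OWO} allows, and runs that meet no tie are unchanged. With this convention we prove the theorem for all parameters and all initializations. We also show that stopping at a tie \emph{never} gives a local minimum. No result of \cite{OWO} is assumed.

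\paragraph{Outline.}
Notation and related work are in \S\ref{sec:model}. The proofs are in \S\ref{sec:rel}, where the main result is Theorem~\ref{thm:main}. Two examples with ties are worked out in \S\ref{sec:ex}, and \S\ref{sec:disc} compares the proof with the first-order approach.

\section{The partitioning model}\label{sec:model}

Let $G$ have $n$ vertices, a symmetric matrix $W=(w_{vy})$ of nonnegative weights, and degrees $d_v=\sum_y w_{vy}$. We take $G$ to be connected through edges of positive weight. This is implicit in \cite{OWO}, where the algorithm is defined using unique, strictly positive ground states. We also take $n,k\ge2$, since otherwise there is nothing to partition.

Fix $r\in[0,1]$, let $D=\operatorname{diag}(d_v)$, and put
\[
\langle f,g\rangle:=\sum_{v\in V}d_v^r f(v)g(v),\qquad
\|f\|^2:=\langle f,f\rangle,\qquad
\Delta:=D^{-r}(D-W).
\]
The Laplacian $\Delta$ is self-adjoint for this inner product, and
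\begin{equation}\label{eq:form}
\langle u,\Delta u\rangle=\sum_{\{v,y\}\in E}w_{vy}\bigl(u(v)-u(y)\bigr)^2 .
\end{equation}
The Dirichlet eigenvalue $\lambda(S)$ of a set $S\subset V$ is the infimum of \eqref{eq:form} over unit vectors supported in $S$. The model of \cite{OWO} asks for a partition $V=V_1\amalg\dots\amalg V_k$ with $\sum_i\lambda(V_i)$ as small as possible. Three lines of earlier work bear on our proof.

\paragraph{Rearrangement methods.}
The relaxation below is the graph version of one studied for Euclidean domains by Bourdin, Bucur and Oudet \cite{BBO}. Similar algorithms have been applied to Beltrami energies \cite{ZO} and to escape times of random walks \cite{BFMMO}. In the latter, monotonicity is derived from a gradient formula and strong convexity. The test-function computation in Lemma~\ref{lem:compare}, including its equality case, is taken from the proofs of Lemma~3.4 and Theorem~3.2 in \cite{OWO}, and we give it in full.

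\paragraph{Ties in $k$-means and Frank--Wolfe methods.}
The closest results concern other objectives. Li, Metel and Takeda \cite{LMT} found the same first-order gap in the analysis of $k$-means by Selim and Ismail \cite{SI}. For nonempty clusters with distinct centers, they show that a fixed point is locally optimal exactly when it has no tie, and they repair the algorithm by moving a tied point. Aktas and Kroer \cite[App.~A]{AK} maximize a smooth, strongly convex function over a polytope. They reach a strict local optimum by examining alternative solutions of the linear subproblem and invoking a strict first-order condition. The idea of continuing through a tie belongs to these papers.

\paragraph{Attracting fixed points.}
It is a standard Lyapunov-type observation that an attracting fixed point of a descent method for a continuous energy is a local minimum. Attraction in a single step appears, for example, in the work of Felzenszwalb, Klivans and Paul on iterated linear optimization \cite[Thm.~20]{FKP}. Our contribution is to use this principle in place of the differential analysis in \cite{OWO}, and to settle the role of ties for this energy.

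\section{Relaxation and convergence of the rearrangement algorithm}\label{sec:rel}

Fix $\alpha>0$. For $f\colon V\to[0,1]$, let
\begin{equation}\label{eq:ray}
H_f:=\Delta+\alpha(1-f),\qquad
\lambda^\alpha(f):=\min_{\|u\|=1}\langle u,H_fu\rangle .
\end{equation}
The minimizers are the unit eigenvectors of $H_f$ for its lowest eigenvalue. The following facts are standard, and we prove them only for completeness.

\begin{lemma}\label{lem:ground}
Problem \eqref{eq:ray} has exactly one nonnegative minimizer, the \emph{ground state} $\psi(f)$. It is strictly positive and depends continuously on $f$.
\end{lemma}

\begin{proof}
If $u$ is a minimizer, so is $|u|$, by \eqref{eq:form}. If $u(v)=0$, the eigenvalue equation for $|u|$ at $v$ reads $\sum_y w_{vy}|u(y)|=0$. Then $u$ vanishes at the neighbors of $v$, hence everywhere, which is impossible. So no nonzero vector in the lowest eigenspace has a zero entry. That space is therefore a line, spanned by $|u|>0$.

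If $f_m\to f$, then every limit point of $\psi(f_m)$ is a nonnegative minimizer for $f$, because $\langle u,H_fu\rangle$ is jointly continuous in $(u,f)$. By uniqueness and compactness of the unit sphere, $\psi(f_m)\to\psi(f)$.
\end{proof}

The relaxed problem is to minimize
\[
\Lambda(\phi)=\Lambda_k^\alpha(\phi):=\sum_{i=1}^k\lambda^\alpha(\phi_i)
\quad\text{over}\quad
\A:=\Bigl\{\phi=(\phi_1,\dots,\phi_k)\colon V\to[0,1]^k \;:\; \sum_i\phi_i=1\Bigr\}.
\]
We call $\phi\in\A$ a \emph{partition} if each $\phi(v)$ is a standard basis vector $e_j$, and then $j$ is the label of $v$. The word \emph{constant} always means independent of $v$. Thus a constant partition gives all vertices the same label.

Given $\phi\in\A$, write $\psi_i=\psi(\phi_i)$. A label $j$ \emph{wins} at $v$ if $\psi_j(v)=\max_i\psi_i(v)$, and $\phi$ has a \emph{tie} if two labels win at the same vertex. A \emph{rearrangement} of $\phi$ is a partition that gives every vertex a winning label.

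We begin with a necessary condition for local minimality, which contains \cite[Thm.~3.2]{OWO}. It explains how ties must be handled, but is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:nec}
A local minimizer of $\Lambda$ on $\A$ has no tie and is its own rearrangement. In particular, it is a partition.
\end{theorem}

Both theorems rest on the following comparison.

\begin{lemma}\label{lem:compare}
Let $\phi,\phi'\in\A$ and $\psi_i=\psi(\phi_i)$. Suppose that $\phi'-\phi$ is not constant and that
\begin{equation}\label{eq:gain}
\sum_i\phi_i'(v)\,\psi_i(v)^2\ \ge\ \sum_i\phi_i(v)\,\psi_i(v)^2
\qquad\text{for all } v\in V.
\end{equation}
Then $\Lambda(\phi')<\Lambda(\phi)$.
\end{lemma}

\begin{proof}
Using $\psi_i$ as a test function for $H_{\phi_i'}$ gives
\begin{equation}\label{eq:chain}
\Lambda(\phi')\ \le\ \sum_i\langle\psi_i,H_{\phi_i'}\psi_i\rangle
\ =\ \Lambda(\phi)-\alpha\sum_i\langle\phi_i'-\phi_i,\psi_i^2\rangle
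\ \le\ \Lambda(\phi).
\end{equation}
If the first inequality were an equality, each $\psi_i$ would be an eigenvector of both $H_{\phi_i}$ and $H_{\phi_i'}$. It would then be an eigenvector of their difference, which is multiplication by $\alpha(\phi_i'-\phi_i)$. Since $\psi_i>0$, each $\phi_i'-\phi_i$ would be constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Let $\phi$ be a local minimizer and let $j$ win at $v$. If $\phi(v)\ne e_j$, form $\phi'$ by replacing the single value $\phi(v)$ with $(1-t)\phi(v)+te_j$. For every $t\in(0,1]$, condition \eqref{eq:gain} holds and $\phi'-\phi$ is not constant. So $\Lambda(\phi')<\Lambda(\phi)$, which is a contradiction for small $t$. Hence $\phi(v)=e_j$ for every $j$ that wins at $v$, and there is only one such $j$.
\end{proof}

Algorithm~\ref{alg} is the algorithm of \cite{OWO}. By Theorem~\ref{thm:nec} it must not stop at a tie, so we adopt the following convention.
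\begin{itemize}
\item[(T)] If $\phi$ has a tie, then $\phi^+$ may be any rearrangement that is nonconstant and different from $\phi$.
\end{itemize}

\begin{algorithm}[t]
\caption{The rearrangement algorithm of \cite{OWO}.}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} any $\phi\in\A$.
\LOOP
\STATE Find the ground states $\psi(\phi_1),\dots,\psi(\phi_k)$ and choose a rearrangement $\phi^+$ of $\phi$.
\STATE If $\phi^+=\phi$, stop and return $\phi$. Otherwise replace $\phi$ by $\phi^+$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Such a choice always exists. If no rearrangement is constant, this is because a tie provides at least two rearrangements. If the constant partition $e_j$ is a rearrangement, then $\psi_j\ge\psi_i>0$ for all $i$, so these unit vectors coincide. All labels then tie everywhere, and all $k^n-k\ge2$ nonconstant partitions are rearrangements. The same two cases show that under (T), \emph{$\phi^+$ is never constant}.

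\begin{lemma}\label{lem:descent}
If $\chi$ is a nonconstant rearrangement of $\phi\in\A$ and $\chi\neq\phi$, then $\Lambda(\chi)<\Lambda(\phi)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:compare} with $\phi'=\chi$. Condition \eqref{eq:gain} says that a maximum is at least an average. Also, since $\chi\ne\phi$, some $\chi_i-\phi_i$ is positive at some vertex. It is nonpositive at any vertex not labeled $i$, so $\chi-\phi$ is not constant.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\alpha>0$ and every input in $\A$, Algorithm~\ref{alg} with convention \textup{(T)} strictly lowers $\Lambda_k^\alpha$ at each update and stops after finitely many updates. Its output is a strict local minimizer of $\Lambda_k^\alpha$ on $\A$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:descent}, each update lowers the energy. There are finitely many partitions, so the algorithm stops, at a nonconstant partition $\chi=\chi^+$.

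By (T), $\chi$ has no tie: at each vertex, its label wins strictly. Since ground states are continuous, these finitely many strict inequalities persist for all $\phi\in\A$ near $\chi$. So $\chi$ is a rearrangement of every such $\phi$, and Lemma~\ref{lem:descent} gives $\Lambda(\chi)<\Lambda(\phi)$ unless $\phi=\chi$.
\end{proof}

\begin{remark}\label{rem:notie}
For a run that meets no tie, which is the case in which \cite{OWO} fully specifies the algorithm, the proof is shorter still. If $\phi$ has no tie and differs from its rearrangement $\chi$, then \eqref{eq:gain} is strict wherever $\phi(v)\ne\chi(v)$. The \emph{last} inequality in \eqref{eq:chain} is then strict. The equality case and all mention of constant partitions can be dropped, and the whole proof consists of \eqref{eq:chain}, finiteness and continuity.
\end{remark}

\subsection{Advice on ties}

An implementation may ignore (T). The next result says exactly what happens then.

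\begin{prop}\label{prop:any}
Run Algorithm~\ref{alg} from a nonconstant input, resolving ties in any way. Then each update strictly lowers $\Lambda$, and the algorithm stops after finitely many updates. The output is a strict local minimizer if it has no tie, and is not a local minimizer if it has one.
\end{prop}

\begin{proof}
We saw that if $\phi$ has a constant rearrangement, then its ground states coincide. As in Lemma~\ref{lem:compare}, all differences $\phi_i-\phi_j$ are then constant, and hence so is $\phi$, because $\sum_j\phi_j=1$. A nonconstant input therefore has only nonconstant iterates. The first paragraph of the proof of Theorem~\ref{thm:main} now applies, and so does the second if the output has no tie. If it has a tie, use Theorem~\ref{thm:nec}.
\end{proof}

Thus the word ``nonconstant'' in (T) matters only for the first step from a constant input. After that, one can enforce (T) by using any rule and, when the algorithm is about to stop at a tie, giving one tied vertex another winning label.

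\subsection{The semi-supervised variant}

As in \cite[\S3.2]{OWO}, suppose that labels are prescribed on a nonempty set $S\subset V$. Restrict $\A$ accordingly, and consider winning labels and ties only outside $S$. The difference of two admissible points vanishes on $S$, so it is constant only if it is zero. Lemma~\ref{lem:descent} therefore holds without the word ``nonconstant'', and (T) reduces to choosing $\phi^+\neq\phi$ at a tie. Theorems~\ref{thm:nec} and~\ref{thm:main} follow for the restricted class by the same proofs.

\section{Examples}\label{sec:ex}

The following examples show that the two usual tie-breaking rules cannot replace (T).

\subsection{Constant labelings}

On any $G$, let $\phi$ be constant. All its ground states equal the same constant function, so all labels tie everywhere and $\Lambda(\phi)=\alpha(k-1)$. The rule ``take the smallest winning label'' sends $\phi$ to the constant partition $e_1$, with no decrease in energy, and stops there. By Theorem~\ref{thm:nec}, this output is not a local minimizer. It is in fact a global maximizer, since a constant test function gives $\Lambda\le\alpha(k-1)$ on all of $\A$.

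\subsection{A path with four vertices}

Take the path on four vertices with unit weights, $r=0$, $k=2$ and any $\alpha>0$. Label the vertices alternately, so that $\phi_1=(1,0,1,0)$ and $\phi_2=(0,1,0,1)$. Let $x>1$ solve $x-x^{-1}=\alpha$, and put $u=(x,1,1,x^{-1})$. Then
\[
H_{\phi_1}u=\bigl(x-1,\ 1-x+\alpha,\ 1-x^{-1},\ x^{-1}-1+\alpha x^{-1}\bigr)=(1-x^{-1})\,u .
\]
A positive eigenvector cannot be orthogonal to the ground state, so it is a multiple of it. Together with reflection symmetry, this gives
\[
\psi_1=(x,1,1,x^{-1})/\|u\|,\qquad \psi_2=(x^{-1},1,1,x)/\|u\|.
\]
Every vertex carries a winning label, and the two middle vertices are tied. The rule ``keep the current label in a tie'' therefore stops at $\phi$, which is not a local minimizer by Theorem~\ref{thm:nec}.

\section{Discussion and further directions}\label{sec:disc}

The first-order proof in \cite{OWO} could be completed along the lines of \cite[App.~A]{AK}. It would need the same descent lemma and a convention for ties. It would also need differentiability of the lowest eigenvalue, the formula for its derivative, a description of the feasible directions, and a strict first-order condition to control the remainder. In the proof above, these four steps are replaced by continuity of the ground state and a second use of the descent lemma. The separate concavity and averaging argument for \cite[Thm.~3.2]{OWO} is replaced by one application of Lemma~\ref{lem:compare}.

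The proof bounds the number of updates only by $k^n$, whereas the runs reported in \cite{OWO} take a few dozen or fewer on average. It would be interesting to know for which graphs a polynomial bound holds.

{\small
\begin{thebibliography}{BFMMO}

\bibitem[AK]{AK}
F.~S. Aktas and C.~Kroer,
\emph{Strongly convex maximization via the Frank--Wolfe algorithm with the Kurdyka--{\L}ojasiewicz inequality},
arXiv:2505.00221.

\bibitem[BBO]{BBO}
B.~Bourdin, D.~Bucur and \'E.~Oudet,
\emph{Optimal partitions for eigenvalues},
SIAM J. Sci. Comput. \textbf{31} (2010), 4100--4114.

\bibitem[BFMMO]{BFMMO}
Z.~M. Boyd, N.~Fraiman, J.~L. Marzuola, P.~J. Mucha and B.~Osting,
\emph{An escape time formulation for subgraph detection and partitioning of directed graphs},
arXiv:2212.12839.

\bibitem[FKP]{FKP}
P.~Felzenszwalb, C.~Klivans and A.~Paul,
\emph{Iterated linear optimization},
arXiv:2012.02213.

\bibitem[LMT]{LMT}
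M.~Li, M.~R. Metel and A.~Takeda,
\emph{Modified K-means algorithm with local optimality guarantees},
ICML 2025; arXiv:2506.06990.

\bibitem[OWO]{OWO}
B.~Osting, C.~D. White and \'E.~Oudet,
\emph{Minimal Dirichlet energy partitions for graphs},
SIAM J. Sci. Comput. \textbf{36} (2014), A1635--A1651.
Statements are numbered as in arXiv:1308.4915.

\bibitem[SI]{SI}
S.~Z. Selim and M.~A. Ismail,
\emph{K-means-type algorithms: a generalized convergence theorem and characterization of local optimality},
IEEE Trans. Pattern Anal. Mach. Intell. \textbf{6} (1984), 81--87.

\bibitem[ZO]{ZO}
D.~Zosso and B.~Osting,
\emph{A minimal surface criterion for graph partitioning},
Inverse Probl. Imaging \textbf{10} (2016), 1149--1180.

\end{thebibliography}}

\end{document}
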